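\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\adv}{\operatorname{adv}}

\title{Hardness of Approximating the Number of Linear Features Needed to Separate Two Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Supervised dimension reduction looks for a few linear features of the input that retain the information about the label. We show that, without assumptions on the input distribution, this task is NP-hard even in a very weak form. Fix $\epsilon>0$ and suppose that a single linear feature of $x\in\R^n$ determines the label, with a margin and at most $n^\epsilon$ class changes. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method can find $n^{1-\epsilon}$ linear features from which the label can be predicted noticeably better than by guessing. The predictor applied to the features is unrestricted, and the exponent is optimal. The decision version remains NP-hard when each feature may depend on the exact values of the earlier ones. As a consequence, the number of sigmoid, tanh, ReLU or threshold nodes needed to separate two finite sets is hard to approximate within $n^{1-\epsilon}$, with no restriction on depth or weights. The main tool is a random encoding of bits as real numbers under which linear features are hardly more informative than coordinates.

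\medskip
\noindent\textbf{Keywords:} Sufficient dimension reduction, multi-index models, neural networks, hardness of approximation.

\section{Introduction}\label{sec:intro}

Many classifiers first map their input $x\in\R^n$ to a shorter vector $Ax$ and then work with that vector alone. Every neural network with a narrow first layer does this. In statistics, the search for a matrix $A$ that loses no information about the label is called sufficient dimension reduction. The identity matrix always works, and for well-structured data a single row may be enough. We ask how close to the smallest number of rows an efficient method can get when nothing is assumed about the distribution of $x$.

Li (1991) finds informative directions efficiently under a linearity condition on the inputs. Fukumizu et al.\ (2009) remove such conditions, at the price of a non-convex optimization problem. Kalai and Sastry (2009) handle arbitrary distributions when the label depends monotonically on one feature. On the negative side, Blum and Rivest (1988) proved that training two hidden threshold nodes is NP-complete, and asked about other activation functions. DasGupta et al.\ (1995) treated a continuous one, and Lee (2026) showed that minimizing the size of a ReLU network with two hidden layers is NP-hard. Alekhnovich et al.\ (2008) and Khot and Saket (2011) allow the learner extra nodes. The latter show that an intersection of two halfspaces is NP-hard to learn, even weakly, by any function of a constant number of halfspaces. Hirahara (2022) obtains a gap of $n^{1/(\log\log n)^{O(1)}}$ for the description length of a general program. In contrast to Khot and Saket, we allow $n^{1-\epsilon}$ features and reveal their exact values instead of their signs, although our target has more class changes than theirs. In contrast to Hirahara, we count only the features, however complicated their coefficients and the predictor may be.

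It is also known that classes arranged in parallel stripes are hard for statistical queries (Diakonikolas et al., 2017) and under the assumptions of lattice cryptography (Bruna et al., 2021; Song et al., 2021; Tiegel, 2024). The cryptographic results exclude all efficient predictors. Their assumptions, however, are not known to follow from $\mathrm{NP}\neq\mathrm{RP}$, and there are barriers to basing such conclusions on NP-hardness (Applebaum et al., 2008). To our knowledge it was open whether dimension reduction with an unrestricted predictor is NP-hard to approximate, even within a constant factor. We show that it is NP-hard within $n^{1-\epsilon}$.

Section~\ref{sec:def} gives the definitions and the ingredients that rest on earlier work. Section~\ref{sec:main} introduces the encoding and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:cor} derives the consequences for dimension reduction algorithms and for neural networks. Section~\ref{sec:checks} checks which restrictions are necessary, and Section~\ref{sec:conc} discusses what remains open.

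\section{Separating stripes and hiding parities}\label{sec:def}

A \emph{labelled distribution} is the law of a pair $(x,y)\in\R^n\times\{0,1\}$ in which $y$ is uniform. All maps are Borel measurable. The weight of a binary vector is its number of ones. Networks are feedforward and have real weights and biases. Their hidden nodes apply an activation function $f$, and their output node applies a threshold.

\begin{defn}
A \textbf{$k$-probe} $A$ maps $x\in\R^n$ to a transcript $r\in\R^k$ with $r_t=a_t^Tx$, where the vector $a_t$ may depend on $r_1,\ldots,r_{t-1}$. Its \textbf{advantage} $\adv(A)$ on a labelled distribution is the total variation distance between the laws of $A(x)$ given $y=0$ and given $y=1$.
\end{defn}

Every $k\times n$ matrix is a $k$-probe. The smallest error of any classifier that sees only $A(x)$ is $(1-\adv(A))/2$.

We call a probe \emph{orthonormal} if $a_1,\ldots,a_k$ are orthonormal for every $r$. For $k\le n$ it suffices to bound the advantage of such probes. Indeed, we can apply Gram--Schmidt as the probe runs. When $a_t$ lies in the span of the vectors already used, we take instead the first standard basis vector outside that span. The old transcript is a function of the new one.

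\begin{defn}
A labelled distribution or finite labelled set is \textbf{$D$-striped} if there is a $w\in\{0,1\}^n$ such that, for almost every example, $w^Tx$ lies within $1/4$ of an integer $j$ with $|j|\le D$ and $j\equiv y \pmod 2$.
\end{defn}

Striped data have a single feature with advantage $1$, along which the class changes at most $2D$ times. Duch (2006) uses the number of such changes as a measure of difficulty, and Troost et al.\ (2018) use it to bound the size of a network. Part (a) of the next theorem uses their technique of scaling a node into its left asymptote. Part (b) uses the folding of Telgarsky (2016) and the approximation of squares by second differences, as in Kidger and Lyons (2020).

\begin{thm}\label{thm:small}
Let $D\ge2$ be an integer. Then $D$-striped data are classified without error by a network with
\begin{itemize}
\item[(a)] one hidden layer of $2D$ nodes, if $f$ is non-decreasing, non-constant and has a finite limit at $-\infty$;
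\item[(b)] $O(\log D)$ hidden layers of two nodes, if $f$ is the ReLU or a leaky ReLU, or if $f$ is $C^2$ near a point $t_0$ with $f''(t_0)\neq0$.
\end{itemize}
\end{thm}

\begin{proof}
Write $t=w^Tx$ and $I_j=[j-\frac14,j+\frac14]$.

(a) By adjusting the output bias we may assume that the limit is $0$. Choose $t_0$ with $f(t_0)>0$. We construct $F_j$, for $-D\le j\le D$, such that $(-1)^{i+1}F_j$ has a positive lower bound on $I_i$ for all $-D\le i\le j$. Start with the constant $F_{-D}=(-1)^{D+1}$. Given $F_{j-1}$, let $M=\sup_{I_j}|F_{j-1}|$ and put
\[
F_j(t)=F_{j-1}(t)+(-1)^{j+1}\frac{M+1}{f(t_0)}\,f\bigl(t_0+L(t-j+\tfrac14)\bigr),\qquad L>0.
\]
On $I_j$ the new term has the required sign and absolute value at least $M+1$. On the earlier intervals its absolute value is at most $(M+1)f(t_0-L/2)/f(t_0)$, which tends to $0$ as $L\to\infty$. A large $L$ therefore completes the step. The function $F_D$ uses $2D$ nodes.

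(b) For the two rectifiers, $f(t)+f(-t)$ is a non-zero multiple of $|t|$. Apply $t\mapsto|t|-2^{i-1}$ for $i=\lceil\log_2D\rceil,\ldots,1$. Each step preserves the distance to the nearest integer and changes the parity of that integer by a known amount. At the end the integer is $-1$, $0$ or $1$, and comparing $|t|$ with $1/2$ gives the label.

In the smooth case choose $m=O(\log D)$ with $\pi^3(D+1)^3/4^{m+1}\le\pi/8$. Put $v_0=1-2(\pi t/2^{m+1})^2$ and $v_{i+1}=2v_i^2-1$. Then
\[
v_m=\cos\bigl(2^{m+1}\arcsin(\pi t/2^{m+1})\bigr).
\]
Since $|\arcsin a-a|\le|a|^3$ on $[-1,1]$, the angle is within $3\pi/8$ of $\pi j$ when $t\in I_j$. Hence $(-1)^jv_m\ge\cos(3\pi/8)>0$. Replace each of the $m+1$ squares $v^2$ by
\[
\frac{f(t_0+\eta v)+f(t_0-\eta v)-2f(t_0)}{\eta^2f''(t_0)} .
\]
This takes two nodes and converges to $v^2$ uniformly on bounded sets as $\eta\to0$. For small $\eta$ all signs are preserved.
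\end{proof}

Our source of hardness is the nearest codeword problem, whose inapproximability goes back to Arora et al.\ (1997). Polynomial factors were obtained by OpenAI (2026), using tables constrained through their power sums. A later preprint reaches the factor $n^{1-\epsilon}$ (\emph{Hardness of Euclidean closest vector}, 2026; see also Hair and Sahai, 2026). We therefore do not claim the next theorem as new. We include a proof of the exact form that we need. It combines power sums with the codes of Parvaresh and Vardy (2005) and the interpolation argument of Guruswami et al.\ (2009).

Let QUAD be the problem of deciding whether a system of quadratic equations over $\F_2$ is solvable. It is NP-complete (Fraenkel and Yesha, 1979).

\begin{thm}\label{thm:code}
For every $\beta\in(0,1/2)$ there is a polynomial-time map from instances of QUAD to linear systems $Hw=b$ over $\F_2$, with $n$ unknowns and $b\ne0$, such that the following holds. If the instance is solvable, the system has a solution of weight at most $n^\beta$. Otherwise it has no solution of weight at most $n^{1-\beta}$.
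\end{thm}

\begin{proof}
Let the variables be $\xi_0,\ldots,\xi_{N-1}$. Fix an integer $s$, depending only on $\beta$, and add unused variables so that $N\ge12s$. Let $G$ be the set of multilinear monomials of degree at most two, including $1$, with the convention $\xi_a\xi_a=\xi_a$. Then $|G|\le N^2$, and each equation has the form $\sum_{g\in G}\varphi_g\,g(\xi)=0$.

Put $h=N^s$ and $J=h^s$. Let $q$ be the least power of two with $q\ge6shN$, so that $N^{s+1}\le q\le N^{s+2}$. Compute an irreducible $E\in\F_q[X]$ of degree $N$, which takes deterministic polynomial time (Shoup, 1990). Let $\K=\F_q(\alpha)$ with $E(\alpha)=0$. For $e=(e_0,\ldots,e_{s-1})\in\{0,\ldots,3h\}^s$ write $\langle e\rangle=\sum_ie_ih^i\le6J$ and $v^e=\prod_iv_i^{e_i}$, with $0^0=1$.

\textbf{The system.} The unknowns are bits $w(g,p,v)$ for $g\in G$, $p\in\F_q$ and $v\in\F_q^s$. Thus $n=|G|q^{s+1}$. We also use auxiliary unknowns: polynomials $M_{g,e}\in\F_q[X]$ of degree at most $q/2$, and elements $\lambda_{g,j}\in\K$ for $0\le j\le6J$. For all indices in range we require
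\begin{align}
M_{g,e}(p)&=\textstyle\sum_v w(g,p,v)\,v^e, & M_{g,e}(\alpha)&=\lambda_{g,\langle e\rangle},\label{eq:mom}\\
\lambda_{g,2j}&=\lambda_{g,j}^2, & \lambda_{1,0}&=1,\label{eq:frob}\\
\lambda_{g,j+1}&=\textstyle\sum_a\alpha^a\lambda_{g\xi_a,j}\quad(\deg g\le1), & \textstyle\sum_g\varphi_g\lambda_{g,j}&=0\quad(\text{each equation }\varphi).\label{eq:link}
\end{align}
Squaring is $\F_2$-linear, so these are polynomially many affine equations over $\F_2$. Eliminating the auxiliary unknowns gives $Hw=b$. The vector $w=0$ would force $M_{1,0}=0$ and $\lambda_{1,0}=0$. It is therefore not a solution, and $b\neq0$.

\textbf{From $\xi$ to $w$.} Let $\xi$ solve the instance and put $\zeta=\sum_a\xi_a\alpha^a$. For $0\le i<s$ let $Q_i\in\F_q[X]$ have degree less than $N$ and satisfy $Q_i(\alpha)=\zeta^{h^i}$. Set $w(g,p,v)=g(\xi)$ if $v=(Q_0(p),\ldots,Q_{s-1}(p))$, and $w(g,p,v)=0$ otherwise. All equations hold with
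\[
M_{g,e}=g(\xi)\prod_iQ_i^{e_i},\qquad \lambda_{g,j}=g(\xi)\zeta^j .
\]
The degrees are at most $3shN\le q/2$, and the weight of $w$ is at most $N^2q\le N^{s+4}$.

\textbf{From $w$ to $\xi$.} Let $w$ be a solution of weight at most $J$. The polynomials
\[
R=\sum_{d\in\{0,\ldots,h-1\}^s}R_d(X)\,Y_0^{d_0}\cdots Y_{s-1}^{d_{s-1}},\qquad \deg R_d<q/2,
\]
form an $\F_q$-space of dimension $qJ/2>J$. Hence some non-zero $R$ vanishes at every $(p,v)$ for which some $w(g,p,v)$ equals $1$. As $E$ has no root in $\F_q$, we may divide by a power of $E$ and assume that some $R_d(\alpha)$ is non-zero. The numbers $\langle d\rangle$ are distinct, so
\[
R^*(Y)=\sum_dR_d(\alpha)Y^{\langle d\rangle}
\]
is a non-zero univariate polynomial of degree less than $J$.

Over the algebraic closure $\overline\K$, define linear functionals $\Lambda_g$ on the polynomials of degree at most $6J$ by $\Lambda_g(Y^j)=\lambda_{g,j}$. Every $j\le2J$ equals $\langle e\rangle$ for some $e$ with entries at most $2h$. The polynomial $\sum_dR_dM_{g,d+e}$ has degree less than $q$. By \eqref{eq:mom}, its value at any $p\in\F_q$ is $\sum_vw(g,p,v)R(p,v)v^e=0$. It is thus the zero polynomial, and evaluation at $\alpha$ gives $\Lambda_g(R^*Y^j)=0$.

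Consequently, on polynomials of degree at most $2J$, the value of $\Lambda_g$ depends only on the residue modulo $R^*$. We regard $\Lambda_g$ as a functional on $\mathcal A=\overline\K[Y]/(R^*)$. Applying \eqref{eq:frob} and \eqref{eq:link} to representatives of degree less than $J$, we obtain for all $U\in\mathcal A$
\[
\Lambda_g(U^2)=\Lambda_g(U)^2,\qquad
\Lambda_g(YU)=\sum_a\alpha^a\Lambda_{g\xi_a}(U)\quad(\deg g\le1),\qquad
\sum_g\varphi_g\Lambda_g(U)=0 .
\]
Iterating the first identity shows that $\Lambda_g$ vanishes on nilpotent elements.

By the Chinese remainder theorem, $1$ is a sum of idempotents $U_\theta$, one for each root $\theta$ of $R^*$, with $(Y-\theta)U_\theta$ nilpotent. Since $\Lambda_1(1)=1$, some $\theta$ has $\Lambda_1(U_\theta)\ne0$. Put $t_g=\Lambda_g(U_\theta)$. The first identity gives $t_g\in\F_2$, so $t_1=1$. The second gives
\[
\theta\,t_g=\sum_a\alpha^at_{g\xi_a}\qquad(\deg g\le1).
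\]
For $g=1$ this says $\theta=\sum_a\alpha^at_{\xi_a}$. For $g=\xi_{a'}$ it then says $\sum_a\alpha^a(t_{\xi_a}t_{\xi_{a'}}-t_{\xi_a\xi_{a'}})=0$. The powers $1,\ldots,\alpha^{N-1}$ are independent over $\F_2$, so $t_{\xi_a\xi_{a'}}=t_{\xi_a}t_{\xi_{a'}}$. By the third identity, the assignment $\xi_a=t_{\xi_a}$ solves the instance.

\textbf{Parameters.} We have $N^{(s+1)^2}\le n\le N^{s^2+3s+4}$. For large $s$ it follows that $N^{s+4}\le n^\beta$ and $J=N^{s^2}\ge n^{1-\beta}$.
\end{proof}

A linear system yields labelled bit strings in a standard way, used for example by Koch et al.\ (2024) for decision trees. We say that a set $S$ of coordinates is \emph{sufficient} if it contains the support of a solution of $Hw=b$.

\begin{lem}\label{lem:bits}
Let $b\ne0$, let $\rho$ be a uniform binary vector, and put $c=H^T\rho$ and $y=b^T\rho$ over $\F_2$. Then $y$ is uniform, and $w^Tc=y$ for every solution $w$. If $S$ is not sufficient, then $(c_i)_{i\in S}$ is independent of $y$.
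\end{lem}

\begin{proof}
The first two claims are immediate. If $S$ is not sufficient, $b$ lies outside the span of the columns indexed by $S$. Some $\rho^*$ is then orthogonal to these columns and has $b^T\rho^*=1$. The bijection $\rho\mapsto\rho+\rho^*$ flips $y$ and fixes $(c_i)_{i\in S}$.
\end{proof}

So far we have shown that selecting informative \emph{coordinates} is hard. This says nothing yet about linear features, because the single feature $\sum_i2^ic_i$ reveals all of $c$.

\section{A general lower bound}\label{sec:main}

We store each bit as the parity of a widely spread integer and add a little noise. Fix an integer $u\ge2$ and a real $\sigma>0$. The \emph{encoding} of $c\in\{0,1\}^n$ is
\begin{equation}\label{eq:enc}
x=z+\sigma\nu .
\end{equation}
Here $\nu$ is a standard Gaussian vector, and $z_i$ takes the value $j\in2\Z+c_i$ with probability proportional to $e^{-j^2/(2u^2)}$. All these variables are independent.

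A sum of a few coordinates carries little noise, so it reveals the parity of the corresponding bits. We will show that a probe learns almost nothing about the bits on which it puts little weight. The one-dimensional fact behind this is the smoothing property of discrete Gaussians (Micciancio and Regev, 2007).

\begin{lem}\label{lem:smooth}
Let $0<\kappa\le2/u^2$ and $\mu\in\R$. For $a\in\{0,1\}$ put $\Theta_a(\kappa,\mu)=\sum_{j\in2\Z+a}e^{-\kappa(j-\mu)^2/2}$. Then
\[
\bigl|\ln\Theta_0(\kappa,\mu)-\ln\Theta_1(\kappa,\mu)\bigr|\le\tfrac12e^{-u^2}.
\]
\end{lem}

\begin{proof}
Poisson summation gives
\[
\Theta_a(\kappa,\mu)=\sqrt{\frac{\pi}{2\kappa}}\Bigl(1+2\sum_{m\ge1}e^{-\pi^2m^2/(2\kappa)}\cos\bigl(\pi m(a-\mu)\bigr)\Bigr).
\]
Since $\pi^2/(2\kappa)\ge2u^2$, the bracket differs from $1$ by at most $\eta=3e^{-2u^2}$. The difference of the logarithms is at most $\ln\frac{1+\eta}{1-\eta}\le3\eta$. This is at most $\frac12e^{-u^2}$ because $e^{u^2}\ge18$.
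\end{proof}

Smoothing has been applied to linear images of discrete Gaussians by Agrawal et al.\ (2013) and Gribelyuk et al.\ (2025). The next theorem allows arbitrary real coefficients and identifies the coordinates at which smoothing can fail. It holds separately for every transcript, which is why it covers adaptive probes.

For an orthonormal $k$-probe and $r\in\R^k$, let $A_r$ be the matrix whose rows are the vectors $a_1,\ldots,a_k$ used along $r$. Let $\ell_i(r)$ be the squared norm of its $i$-th column, also known as the leverage score. The \emph{heavy set} is
\[
S(r)=\{i:\ell_i(r)>\sigma^2/u^2\}.
\]

\begin{thm}\label{thm:lift}
For every orthonormal $k$-probe and every $r$ we have $|S(r)|\le ku^2/\sigma^2$. On the encoding of $c$, the transcript has a positive density $p_c$, and
\[
|\ln p_c(r)-\ln p_{c'}(r)|\le ne^{-u^2}
\]
whenever $c$ and $c'$ agree on $S(r)$.
\end{thm}

\begin{proof}
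The first claim follows from $\sum_i\ell_i(r)=k$.

Condition on $z$. The unit vector $a_t$ is determined by the earlier answers and is orthogonal to the earlier vectors. Given those answers, $a_t^T\nu$ is therefore standard Gaussian, and $r_t$ is Gaussian with mean $a_t^Tz$ and variance $\sigma^2$. Multiplying these conditional densities and averaging over $z$ gives
\[
p_c(r)=\frac{(2\pi\sigma^2)^{-k/2}}{\prod_i\Theta_{c_i}(u^{-2},0)}\sum_{z\in2\Z^n+c}\exp\Bigl(-\frac{\|z\|^2}{2u^2}-\frac{\|r-A_rz\|^2}{2\sigma^2}\Bigr).
\]
Now fix $r$, and with it $A_r$. Let $i\notin S(r)$ and fix all $z_j$ with $j\ne i$. As a function of $z_i$, the summand equals $Ce^{-\kappa(z_i-\mu)^2/2}$, where
\[
\kappa=\frac1{u^2}+\frac{\ell_i(r)}{\sigma^2}\le\frac2{u^2},
\]
and where $C>0$ and $\mu$ depend on neither $z_i$ nor $c_i$. By Lemma~\ref{lem:smooth}, flipping $c_i$ multiplies the sum over $z_i$ by a factor between $\exp(-\frac12e^{-u^2})$ and $\exp(\frac12e^{-u^2})$. These bounds hold for every choice of the other $z_j$, so they hold for the whole sum. They also hold for the normalizing factor. Thus one flip outside $S(r)$ changes $\ln p_c(r)$ by at most $e^{-u^2}$. At most $n$ such flips lead from $c$ to $c'$.
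\end{proof}

From now on $\sigma=1/(8u^2)$, so heavy sets have at most $64ku^6$ elements. Define the labelled distribution $P(H,b,u)$ as follows. Draw $(c,y)$ as in Lemma~\ref{lem:bits}. Given $c$, draw $x$ from \eqref{eq:enc}, conditioned on $|z_i|\le u^2$ and $|\nu_i|\le u$ for all $i$.

\begin{lem}\label{lem:both}
The distribution $P(H,b,u)$ has the following properties.
\begin{itemize}
\item[(a)] If $Hw=b$ and $w$ has weight at most $u$, then $w^Tx$ is always within $1/8$ of an integer $j\equiv y\pmod2$ with $|j|\le u^3$.
\item[(b)] If no heavy set of an orthonormal probe $A$ is sufficient, then $\adv(A)\le10ne^{-u^2/2}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Take $j=w^Tz$. Then $j\equiv w^Tc\equiv y$ and $|j|\le u^3$. Moreover $|w^Tx-j|\le u\cdot\sigma u=1/8$.

(b) First omit the conditioning, and put $\eta=ne^{-u^2}$. Given $y$, the transcript has density $p(r\mid y)=\sum_c\Pr(c\mid y)p_c(r)$. Fix $r$, and let $c^\circ$ agree with $c$ on $S(r)$ and be zero elsewhere. By Theorem~\ref{thm:lift}, $p(r\mid y)$ is within a factor $e^{\eta}$ of
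\[
\sum_c\Pr(c\mid y)\,p_{c^\circ}(r).
\]
By Lemma~\ref{lem:bits}, this sum does not depend on $y$. The two densities are therefore within a factor $e^{2\eta}$ of each other everywhere. Their total variation distance is at most $1-e^{-2\eta}\le2\eta$.

It remains to account for the conditioning. We have $\Pr(|\nu_i|>u)\le2e^{-u^2/2}$. Since $\Theta_a(u^{-2},0)\ge1$ for both values of $a$, also
\[
\Pr(|z_i|>u^2\mid c)\le2\int_{u^2}^\infty e^{-t^2/(2u^2)}\,dt\le2e^{-u^2/2}.
\]
Conditioning thus moves the law of each class by at most $4ne^{-u^2/2}$. The total is at most $2\eta+8ne^{-u^2/2}\le10ne^{-u^2/2}$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Fix a rational $\epsilon\in(0,1)$. Given the description $(H,b,u)$ of a labelled distribution on $\R^n$, it is NP-hard, under deterministic reductions, to distinguish the following cases.
\begin{itemize}
\item[\textnormal{Yes:}] The distribution is $D$-striped with $2D\le n^\epsilon$. In particular, one linear feature determines the label.
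\item[\textnormal{No:}] Every $k$-probe with $k\le n^{1-\epsilon}$ has advantage at most $\exp(-n^{\epsilon/8})$.
\end{itemize}
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:code} with $\beta=\epsilon/8$ and put $u=\lceil n^\beta\rceil$. By adding unused variables to the instance of QUAD, we may assume that $n$ is large enough for
\begin{equation}\label{eq:par}
2u^3\le n^\epsilon,\qquad 64\,n^{1-\epsilon}u^6\le n^{1-\beta},\qquad 10ne^{-u^2/2}\le\exp(-n^\beta).
\end{equation}
If the instance is solvable, Lemma~\ref{lem:both}(a) gives the first case with $D=u^3$. Otherwise no set of at most $n^{1-\beta}$ coordinates is sufficient. By \eqref{eq:par}, this covers every heavy set of an orthonormal $k$-probe with $k\le n^{1-\epsilon}$. Lemma~\ref{lem:both}(b) then gives the second case.
\end{proof}

Because probes are adaptive, the second case also defeats classifiers that use all $n$ directions overall but only $n^{1-\epsilon}$ of them on any one input. Oblique decision trees of depth at most $n^{1-\epsilon}$ are an example, whatever their size.

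\section{Corollaries and a decoding algorithm}\label{sec:cor}

We first treat methods that receive samples and return only a projection (Corollary~\ref{cor:search}). We then pass to finite training sets (Corollary~\ref{cor:finite}) and to the number of nodes in a network (Corollary~\ref{cor:nodes}). Throughout, $P$ is the distribution constructed in the proof of Theorem~\ref{thm:main}.

Let $P_B$ be $P$ with every coordinate rounded down to a multiple of $2^{-B}$. In time polynomial in $n$, $B$ and the size of $H$, we can sample $P_B$ up to total variation error $2^{-n}$ without leaving its support. To do so, we draw $z_i$ from a table of its $O(u^2)$ probabilities. We draw the rounded value of $\sigma\nu_i$ by binary search on its distribution function.

The advantage of a proposed matrix need not be easy to compute, so hardness of the search problem does not follow directly from Theorem~\ref{thm:main}. Algorithm~\ref{alg:decode} closes this gap. It turns any informative matrix into a certificate.

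\begin{algorithm}[h]
\caption{Decoding a projection}\label{alg:decode}
\begin{algorithmic}[1]
\State \textbf{Input:} $H$, $b$, $u$ and a rational matrix $A$ with at most $n^{1-\epsilon}$ rows
\State \textbf{compute} the orthogonal projector $\Pi$ onto the row space of $A$
\State \textbf{set} $S\leftarrow\{i:\Pi_{ii}>1/(64u^6)\}$
\State \textbf{solve} $Hw=b$ over $\F_2$ subject to $w_i=0$ for $i\notin S$
\State \textbf{accept} if there is a solution, and reject otherwise
\end{algorithmic}
\end{algorithm}

\begin{cor}\label{cor:search}
Consider a randomized polynomial-time algorithm that can draw samples, to any requested precision, from a labelled distribution on $[-n,n]^n$. Suppose that for every $n^\epsilon$-striped distribution it returns, with probability at least $2/3$, a rational matrix $A$ with at most $n^{1-\epsilon}$ rows and $\adv(A)>\exp(-n^{\epsilon/8})$. Then $\mathrm{NP}=\mathrm{RP}$.
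\end{cor}

\begin{proof}
Given an instance of QUAD, run the algorithm on $P$, whose coordinates are bounded by $u^2+1\le n$. Reject if it exceeds its time bound or does not return a matrix of the stated size. Otherwise run Algorithm~\ref{alg:decode}, which needs only Gaussian elimination over $\mathbb Q$ and $\F_2$.

An orthonormal basis of the row space of $A$ is a probe with the same advantage as $A$, and its heavy set is $S$. By \eqref{eq:par} we have $|S|\le n^{1-\beta}$, so an unsolvable instance is never accepted. For a solvable instance, $\adv(A)>\exp(-n^\beta)$ with probability at least $2/3-o(1)$. In that event $S$ is sufficient by Lemma~\ref{lem:both}(b), and we accept.
\end{proof}

On a finite set a generic linear feature is injective, and an unrestricted predictor can memorize the labels. For training sets we therefore need a limit on the classifier.

\begin{defn}
A class of maps $\psi:\R^n\to\{0,1\}$ is \textbf{$V$-tame} if its VC dimension is at most $V$ and, on every line, each $\psi$ is locally constant outside a set of at most $2^V$ points. An activation function is \textbf{standard} if it can be evaluated from real constants by a bounded number of arithmetic operations, sign tests and exponentials.
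\end{defn}

The threshold, ReLU, leaky ReLU, sigmoid, tanh, ELU and SiLU are all standard.

\begin{lem}\label{lem:tame}
For every standard $f$ and every $C\ge1$, the class of all networks with at most $n^C$ nodes is $n^{O(C)}$-tame.
\end{lem}

\begin{proof}
All these networks arise from one complete acyclic architecture by setting some weights to zero. That architecture has $W=n^{O(C)}$ parameters and is evaluated in $T=n^{O(C)}$ arithmetic operations, sign tests and exponentials. A class computed in this way has VC dimension $O(T^2W^2)$ (Karpinski and Macintyre, 1997; Anthony and Bartlett, 1999, Theorem 8.14).

Now fix the weights, a line, and one of the at most $3^T$ sequences of outcomes of the sign tests. Introduce a variable for the position on the line and one for every intermediate value. Each operation becomes an equation, with denominators cleared. The conditions $v>0$, $v<0$ and $v\neq0$ become $va^2=1$, $va^2=-1$ and $va=1$, each with a new variable $a$. We combine all equations into one by summing squares.

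The points of the line that produce the chosen outcomes are then a projection of the zero set of a polynomial of degree at most six in $m=O(T)$ variables and their exponentials. Such a zero set has $2^{O(m^2)}$ connected components (Khovanskii, 1991). Hence the line is a union of $2^{O(T^2)}$ intervals on which the output is constant.
\end{proof}

\begin{cor}\label{cor:finite}
Fix $\epsilon$ and an integer $C\ge1$. There is a randomized polynomial-time map from instances of QUAD to labelled samples in $\mathbb Q^n$ with the following properties.
\begin{itemize}
\item[(a)] If the instance is solvable, the sample is always $D$-striped with $2D\le n^\epsilon$.
\item[(b)] If it is not, fix any $n^C$-tame class. With probability at least $0.9$, every member that is a function of a $k$-probe with $k\le n^{1-\epsilon}$ has training error at least $\frac12-n^{-C}$.
\end{itemize}
\end{cor}

\begin{proof}
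Put $V=n^C$ and $B=V+n$. Draw $C_0n^{3C}$ examples from $P_B$, where $C_0$ is a large absolute constant. In case (a), rounding moves $w^Tx$ by at most $u2^{-B}\le1/8$. The claim follows from Lemma~\ref{lem:both}(a).

For (b), let $\psi$ be a member as in the statement. By Theorem~\ref{thm:main}, its error under $P$ is at least $\frac12-\exp(-n^{\epsilon/8})$. Round the coordinates one at a time. Rounding $x_i$ can change $\psi$ only if $x_i$ is at most $2^{-B}$ above one of $2^V$ points, and these points are determined by the other coordinates. Given $z$ and the other coordinates, $x_i$ has density at most $1/\sigma$. Rounding therefore changes $\psi$ with probability at most $n2^{V-B}/\sigma=8nu^22^{-n}$. For large $n$, the error of $\psi$ under $P_B$ is thus at least $\frac12-\frac12n^{-C}$.

For a class of VC dimension $V$, a sample of size $O(V/\gamma^2)$ estimates all errors within $\gamma$ with probability $0.99$ (Anthony and Bartlett, 1999, Chapter 4). Take $\gamma=\frac12n^{-C}$. The error of the sampler adds $o(1)$ to the failure probability.
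\end{proof}

\begin{cor}\label{cor:nodes}
Fix $\epsilon\in(0,1/2)$ and $C\ge1$. Let $f$ be standard, non-decreasing and non-constant, with a finite limit at $-\infty$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm distinguishes the following cases for a labelled sample in $\mathbb Q^n$.
\begin{itemize}
\item[\textnormal{Yes:}] A network with one hidden layer of at most $n^\epsilon$ nodes makes no error.
\item[\textnormal{No:}] Every network with at most $n^C$ nodes, of which at most $n^{1-\epsilon}$ are connected to the input, has training error at least $\frac12-n^{-C}$.
\end{itemize}
For a standard $f$ as in Theorem~\ref{thm:small}(b), the same holds with a deep network of $O(\log n)$ nodes in the first case. For either kind of $f$, the least number of hidden nodes that fits a sample cannot be approximated within $n^{1-\epsilon}$ in polynomial time, unless $\mathrm{NP}=\mathrm{RP}$.
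\end{cor}

\begin{proof}
The networks in the second case are functions of at most $n^{1-\epsilon}$ linear features. By Lemma~\ref{lem:tame} they form an $n^{C'}$-tame class for some integer $C'\ge C$. Apply Corollary~\ref{cor:finite} with $C'$, and use Theorem~\ref{thm:small} for solvable instances. A distinguishing algorithm would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

For the last claim use $\epsilon/3$ in place of $\epsilon$. The least number of hidden nodes is then at most $n^{\epsilon/3}$ in the first case and more than $n^{1-\epsilon/3}-1$ in the second.
\end{proof}

\section{Checks on the bounds}\label{sec:checks}

The hard instances are too large to simulate, so we check three aspects of the results analytically.

First, the exponent in Corollary~\ref{cor:search} is optimal. The identity matrix has $n$ rows and loses nothing.

Second, a loss polynomial in $u$ cannot be avoided in Theorem~\ref{thm:lift} for our choice of $\sigma$. Take $k$ disjoint groups of $4u^2$ coordinates and measure the sum of each group. The noise in a sum has standard deviation $1/(4u)$, so rounding removes it except with probability $2e^{-2u^2}$. These $k$ features reveal the parity of $4ku^2$ bits, which no proper subset of those bits determines.

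Third, Corollary~\ref{cor:finite} has to fix the size bound for the classifiers before the sample is chosen. A classifier that may grow with the sample can memorize it along one generic direction. Theorem~\ref{thm:main} and Corollary~\ref{cor:search} need no size bound, because they measure the advantage on the continuous distribution.

\section{Conclusion}\label{sec:conc}

In the worst case, an efficient method for linear dimension reduction cannot do much better than keeping all the features, even when one feature determines the label. The assumptions made by successful methods, such as a condition on the input distribution or a monotone dependence on the feature, therefore cannot all be dropped unless $\mathrm{NP}=\mathrm{RP}$. For neural networks with the common activation functions, data that are fitted by $O(\log n)$ nodes remain hard to fit with $n^{1-\epsilon}$ nodes.

Theorem~\ref{thm:lift} makes no reference to codes. It applies to any distribution of bit strings, so it may transfer other lower bounds from feature selection to feature extraction.

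The results have limits. They concern constructed distributions and say nothing about typical data. They do not cover networks whose first layer has rank $n$. Our target has up to $n^\epsilon$ class changes, and the proof does not give the same gap for a single slab. Finally, the argument uses the linearity of the features, and it would be interesting to extend it to features that are polynomials of bounded degree.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Agrawal, S., Gentry, C., Halevi, S., and Sahai, A. (2013). Discrete Gaussian leftover hash lemma over infinite domains. \emph{ASIACRYPT}.

Alekhnovich, M., Braverman, M., Feldman, V., Klivans, A., and Pitassi, T. (2008). The complexity of properly learning simple concept classes. \emph{J. Comput. Syst. Sci.}, 74.

Anthony, M. and Bartlett, P. (1999). \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press.

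Applebaum, B., Barak, B., and Xiao, D. (2008). On basing lower-bounds for learning on worst-case assumptions. \emph{FOCS}.

Arora, S., Babai, L., Stern, J., and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. Syst. Sci.}, 54.

Blum, A. and Rivest, R. (1988). Training a 3-node neural network is NP-complete. \emph{NIPS}.

Bruna, J., Regev, O., Song, M. J., and Tang, Y. (2021). Continuous LWE. \emph{STOC}.

DasGupta, B., Siegelmann, H., and Sontag, E. (1995). On the complexity of training neural networks with continuous activation functions. \emph{IEEE Trans. Neural Networks}, 6.

Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

Duch, W. (2006). K-separability. \emph{ICANN}.

Fraenkel, A. and Yesha, Y. (1979). Complexity of problems in games, graphs and algebraic equations. \emph{Discrete Appl. Math.}, 1.

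Fukumizu, K., Bach, F., and Jordan, M. (2009). Kernel dimension reduction in regression. \emph{Ann. Statist.}, 37.

Gribelyuk, E., Lin, H., Woodruff, D., Yu, H., and Zhou, S. (2025). Lifting linear sketches: optimal lower bounds and adversarial robustness. \emph{STOC}.

Guruswami, V., Umans, C., and Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 56.

Hair, I. and Sahai, A. (2026). Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$. arXiv:2608.14529.

\emph{Hardness of Euclidean closest vector within $n^{1/2-\epsilon}$ and binary nearest codeword within $n^{1-\epsilon}$} (2026). Preprint, as cited in Hair and Sahai (2026).

Hirahara, S. (2022). NP-hardness of learning programs and partial MCSP. \emph{FOCS}.

Kalai, A. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. \emph{COLT}.

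Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. Syst. Sci.}, 54.

Khot, S. and Saket, R. (2011). On the hardness of learning intersections of two halfspaces. \emph{J. Comput. Syst. Sci.}, 77.

Khovanskii, A. (1991). \emph{Fewnomials}. American Mathematical Society.

Kidger, P. and Lyons, T. (2020). Universal approximation with deep narrow networks. \emph{COLT}.

Koch, C., Strassle, C., and Tan, L.-Y. (2024). Fast decision tree learning solves hard coding-theoretic problems. \emph{FOCS}.

Lee, S. (2026). NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks. arXiv:2610.11313.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.}, 86.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.}, 37.

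OpenAI (2026). Closest vector problem. Chapter 7 of \emph{Ten Advances in Mathematics and Theoretical Computer Science}.

Parvaresh, F. and Vardy, A. (2005). Correcting errors beyond the Guruswami--Sudan radius in polynomial time. \emph{FOCS}.

Shoup, V. (1990). New algorithms for finding irreducible polynomials over finite fields. \emph{Math. Comp.}, 54.

Song, M. J., Zadik, I., and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}.

Telgarsky, M. (2016). Benefits of depth in neural networks. \emph{COLT}.

Tiegel, S. (2024). Improved hardness results for learning intersections of halfspaces. \emph{COLT}.

Troost, M., Seeliger, K., and van Gerven, M. (2018). Generalization of an upper bound on the number of nodes needed to achieve linear separability. arXiv:1802.03488.

\endgroup
\end{document}
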